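\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}

\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\TX}{\mathcal{T}(\mathcal{X})}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\begin{document}

\title{Forward-Flat Discretizations of Flat Control-Affine Two-Input Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which flat systems remain flat when time is discretized. We treat analytic control-affine two-input systems near generic points, and one-step discretizations which are analytic in the state, the input and the step size. We prove that a flat system of this class has a forward-flat discretization if and only if it is static feedback equivalent to the triangular normal form of Gst\"ottner, Kolar and Sch\"oberl. A given $x$-flat output can be retained if and only if their integrability condition holds. In particular, there is a flat system with five states for which no such discretization is forward-flat. For systems in triangular form, $j$ prolongations and a suitable hold yield a forward-flat discretization of order $j+1$. For the unicycle with both inputs prolonged $j$ times the order cannot exceed $2j+1$, and the unprolonged planar VTOL aircraft is limited to order one.
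\end{abstract}

\section{Introduction}
Flat systems, introduced by Fliess, L\'evine, Martin and Rouchon \cite{FLMR}, are control systems whose trajectories are parameterized by a freely assignable output and finitely many of its time derivatives. For a digital implementation one would like to have a discrete-time model with the corresponding property, called forward-flatness, in which forward shifts take the place of derivatives. Discretization does not respect this structure in general. Exact sampling can destroy even static feedback linearizability, see \cite{AJLMS}, and see \cite{BMN} for approximate linearization under sampling.

Two remedies are known. One can add a linearizing dynamic compensator and discretize the extended system \cite{JNMB}, which enlarges the state. Alternatively, if the system has a structurally flat triangular form, one can apply the explicit Euler method \cite{crane} or the implicit Euler method \cite{implicit,backward} in the triangular coordinates. These are sufficient conditions. They leave open what can be achieved with other coordinates and other schemes.

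For control-affine two-input systems
\begin{align}\label{eq:sys}
	\dot x=F(x,u)=f(x)+g_1(x)u^1+g_2(x)u^2\,,
\end{align}
a general triangular form was proposed by Gst\"ottner, Kolar and Sch\"oberl \cite{GKS}. They attach a sequence of codistributions to each $x$-flat output, and show that the output is compatible with the triangular form exactly when these codistributions are integrable. Integrability can fail, although it is restored by prolonging both inputs sufficiently often \cite{HGS}. It is therefore natural to ask whether a system which violates the condition loses anything besides a convenient representation.

In this paper, we show that it loses its flatness under discretization. In the analytic setting and near generic points, a flat system \eqref{eq:sys} has a forward-flat one-step discretization only if it can be brought into the triangular form. So if the Euler method fails in all coordinates, every other analytic scheme fails as well. Likewise, the integrability condition of \cite{GKS} decides whether a particular flat output can be retained. We then study how accurate a forward-flat discretization can be, and obtain a construction of arbitrary order after prolongations as well as order barriers.

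Our proofs build on the forward-flatness test of \cite{KDS}. It is also known that every forward-flat two-input system has a discrete-time triangular form \cite{DKS}. That result concerns one fixed step size. The difficulty here is the limit of vanishing step size, in which the triangular form and its flat output may degenerate.

Section \ref{sec:notation} fixes the notation and the notions of flatness. The existence of forward-flat discretizations is characterized in Section \ref{sec:existence}, and their order is treated in Section \ref{sec:order}. Section \ref{sec:examples} contains examples and Section \ref{sec:proofs} the proofs.

\section{Notation and Flatness}\label{sec:notation}
The state of \eqref{eq:sys} ranges over an open set $\mathcal X\subset\mathbb R^n$, and $D_1=\Span{g_1,g_2}$ has rank two. Systems and transformations are real analytic. Static feedback equivalence means equivalence under a change of state coordinates and an invertible feedback $\bar u=\bar u(x,u)$. The symbol $O(h^p)$ stands for $h^p$ times an analytic function. We sum over a repeated index $a\in\{1,2\}$.

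All results are local. A transformation or a discretization is said to exist if it exists on some nonempty open set. Since the theorems can be applied to any open subset of $\mathcal X$, they describe the situation near generic points. To \emph{shrink} a domain means to pass to a suitable nonempty open box in it and to reduce the bound on the step size.

\begin{definition}\label{def:flat}
The system \eqref{eq:sys} is flat if, near every point of an open dense set of jets $(x,u,\dot u,\ldots)$, there are smooth maps $\varphi,X,U$ such that the pair $y=\varphi(x,u,\ldots,u^{(q)})$ satisfies
\begin{align*}
	x=X(y,\ldots,y^{(r-1)})\,,\qquad u=U(y,\ldots,y^{(r)})\,.
\end{align*}
An analytic flat output $\varphi(x)$ is called an $x$-flat output.
\end{definition}

The time derivatives of a flat output are functionally independent, and $(X,U)$ is a submersion, see e.g. \cite{GKS}.

\begin{definition}\label{def:disc}
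A discretization of \eqref{eq:sys} is a system
\begin{align}\label{eq:disc}
	x^+=\Psi(x,u,h)=x+hF(x,u)+O(h^2)
\end{align}
with $\Psi$ analytic for $(x,u)$ in an open set $\Omega$ and $|h|<h_0$. It has order $p$ if there is an analytic hold $\hat u(t,x,u,h)$ with $\hat u(0,x,u,0)=u$ such that $\Psi=x(h)+O(h^{p+1})$, where $x(t)$ is the solution of \eqref{eq:sys} with initial state $x$ and input $\hat u$.
\end{definition}

This covers exact sampling and all consistent Runge--Kutta and splitting methods, applied in any coordinates and after any static feedback. Every discretization has order one. The zero-order hold is $\hat u=u$. For order two the choice of the hold does not matter. Indeed, up to $O(h^3)$, the input $\hat u=u+t\kappa_1+h\kappa_2+\ldots$ has the same effect as the constant input $u+h(\kappa_1/2+\kappa_2)$, which can be introduced as the new input of \eqref{eq:disc}.

For fixed $h$, a solution segment $(x_m,u_m)$, $m=0,\ldots,N$, of \eqref{eq:disc} is parameterized by $(x_0,u_0,\ldots,u_N)$.

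\begin{definition}\label{def:ff}
For fixed $h>0$, the system \eqref{eq:disc} is forward-flat in an open set $W\subset\Omega$ if there are smooth maps $\varphi,X,U$ and a segment in $W$, with $N=2r+q$, near which the following holds. The pairs $y_m=\varphi(x_m,u_m,\ldots,u_{m+q})$, $m=0,\ldots,2r$, have independent differentials, and for $m=0,\ldots,r$
\begin{align}\label{eq:dparam}
	\begin{aligned}
	x_m&=X(y_m,\ldots,y_{m+r-1})\,,\\
	u_m&=U(y_m,\ldots,y_{m+r})\,.
	\end{aligned}
\end{align}
The discretization is forward-flat if, for every nonempty open $W\subset\Omega$, this holds for all sufficiently small $h>0$.
\end{definition}

This is the notion of \cite{KDS}, stated along generic segments rather than at an equilibrium. The integers $q,r$ and the maps $\varphi,X,U$ may depend on $h$ in an arbitrary way.

\section{Existence of Forward-Flat Discretizations}\label{sec:existence}
We write the triangular form of \cite{GKS} as
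\begin{align}\label{eq:tf}
	\begin{aligned}
	\dot\xi^i&=\xi^{i+1}\,,&&i<k\,,&\dot\xi^k&=v^1\,,\\
	\dot\eta^l&=a^l+b^lv^1\,,&&l<s\,,&\dot\eta^s&=v^2\,,
	\end{aligned}
\end{align}
where $k,s\geq1$ and $k+s=n$. The functions $a^l,b^l$ depend on $(\xi,\eta^1,\ldots,\eta^{l+1})$, and $\partial_{\eta^{l+1}}(a^l+b^lv^1)\neq0$ generically. In \cite{GKS}, the equations preceding the first nonzero $b^l$ are normalized to $\dot\eta^l=\eta^{l+1}$. This is achieved by successively introducing $a^l$ as the new coordinate $\eta^{l+1}$.

Let $\varphi$ be an $x$-flat output with relative degrees $(k_1,k_2)$ and let $d=n-k_1-k_2$. Denote by $P_i$ the span of the differentials of the time derivatives of $\varphi^a$ of orders $0,\ldots,k_a-1+i$, for $a=1,2$, and put
\begin{align}\label{eq:Q}
	Q_i=P_i\cap\Span{\D x}\,,\qquad i=0,\ldots,d\,.
\end{align}
By \cite[Theorem 2]{GKS}, the system is static feedback equivalent to \eqref{eq:tf} with $(\xi^1,\eta^1)=\varphi$ if and only if all $Q_i$ are completely integrable.

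Our main result involves no particular flat output. It applies to flat systems whose flat outputs depend on any number of input derivatives.

\begin{theorem}\label{thm:main}
For a flat system \eqref{eq:sys}, the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
	\item The system has a forward-flat discretization.
	\item In suitable state coordinates $z$, its right-hand side satisfies
	\begin{align}\label{eq:rank}
		\rank\frac{\partial(F^1,\ldots,F^l)}{\partial(z^{l+2},\ldots,z^n,u)}\leq1\,,\quad 2\leq l<n\,.
	\end{align}
	\item The system is static feedback equivalent to \eqref{eq:tf}.
\end{enumerate}
\end{theorem}

For a prescribed flat output, the obstruction is the one found in \cite{GKS}.

\begin{theorem}\label{thm:output}
For an $x$-flat output $\varphi$ of \eqref{eq:sys}, the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
	\item All codistributions \eqref{eq:Q} are completely integrable.
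	\item Some discretization is forward-flat with flat output $\varphi(x)$.
	\item Some discretization is forward-flat with an analytic flat output $\tilde\varphi(x,h)=\varphi(x)+O(h)$.
\end{enumerate}
\end{theorem}

Both theorems are proven in Section \ref{sec:proofs}. That a triangular form suffices is the observation of \cite{crane}, and the new part is its necessity. In Theorem \ref{thm:output}, the relative degrees in discrete time need not agree with $(k_1,k_2)$. The following remarks describe the scope of the results.
\begin{itemize}
	\item Flatness of \eqref{eq:sys} has to be assumed. Consider $\dot x^1=x^2$, $\dot x^2=u^1$, $\dot x^3=(x^2)^2$, $\dot x^4=u^2$. The first three equations are not static feedback linearizable, so by Lemma \ref{lem:single} below the system is not flat. Yet adding $h^2x^4$ to the third equation of its Euler discretization makes $(x^1,x^3)$ a forward-flat output.
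	\item Solving \eqref{eq:disc} for $x$ gives a discretization of $\dot x=-F(x,u)$, and time reversal preserves both flatness and equivalence to \eqref{eq:tf}. Hence Theorem \ref{thm:main} also holds for backward-flatness, understood as forward-flatness in reversed time. For the present class of systems, the sufficient condition of \cite{implicit,backward} is thus necessary too.
	\item Flatness with shifts in both directions \cite{traj} is not subject to the obstruction, see Section \ref{sec:five}.
\end{itemize}

\section{Order of Forward-Flat Discretizations}\label{sec:order}
The Euler method in the coordinates of \eqref{eq:tf} has order one. Each integrator in front of $v^1$ allows one further order.

\begin{theorem}\label{thm:order}
Let $1\leq j\leq k$. Suppose that in \eqref{eq:tf} all $b^l$ vanish and that the $a^l$ depend on $\xi$ only through $\xi^1,\ldots,\xi^{k+1-j}$. Then the system has a forward-flat discretization of order $j+1$, where the hold is a zero-order hold applied after a static feedback. In particular, this is true for every system \eqref{eq:tf} after a $j$-fold prolongation of $v^1$, or of both inputs.
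\end{theorem}

Thus $p-1$ integrators suffice for order $p$, regardless of the state dimension. By comparison, making $(\xi^1,\eta^1)$ a linearizing output takes $d$ integrators, and $d$ can be as large as $n-2$. According to \cite[Theorem 2]{HGS}, every $x$-flat system \eqref{eq:sys} becomes equivalent to \eqref{eq:tf} after at most $d$ prolongations of both inputs. After $d+p-1$ such prolongations it therefore has a forward-flat discretization of order $p$.

Without prolongations, order two can already be impossible.

\begin{theorem}\label{thm:barrier}
If \eqref{eq:sys} has a forward-flat discretization of order two, then locally $D_1$ is involutive and contains a nonvanishing vector field $g$ for which $D_1+\Span{[f,g]}$ is involutive.
\end{theorem}

If both inputs are prolonged equally often, the number of prolongations must in general grow linearly with the order. This is seen from the chained form in dimension three, i.e., from the unicycle.

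\begin{theorem}\label{thm:unicycle}
For $j\geq0$, the system
\begin{align}\label{eq:unicycle}
	\alpha^{(j+1)}=u^1\,,\qquad\beta^{(j+1)}=u^2\,,\qquad\dot\gamma=\beta\dot\alpha
\end{align}
with $2j+3$ states has a forward-flat discretization of order $j+1$, but none of order $2j+2$.
\end{theorem}

For $j\geq1$ we do not determine the best order between $j+1$ and $2j+1$. Nor do we claim that the conditions of Theorem \ref{thm:barrier} are sufficient.

\section{Examples}\label{sec:examples}
\subsection{A Flat System Without a Forward-Flat Discretization}\label{sec:five}
The system
\begin{align*}
	\begin{aligned}
	\dot x^1&=u^1\\
	\dot x^2&=x^3+x^4u^1
	\end{aligned}\qquad
	\begin{aligned}
	\dot x^3&=a+(b-x^5)u^1\\
	\dot x^4&=x^5+cu^1\\
	\dot x^5&=u^2
	\end{aligned}
\end{align*}
from \cite{NGR}, with arbitrary analytic functions $a,b,c$ of $x^1,\ldots,x^4$, has the flat output $(x^1,x^2)$. For this output $Q_1$ is not integrable \cite{GKS}. To exclude all other flat outputs as well, consider the feedback invariant distribution $D_1+[D_1,D_1]+[f,D_1]$. For \eqref{eq:tf} its rank is at most four, because $[g_2,g_1]$ and $[g_2,f]$ are multiples of $\partial_{\eta^{s-1}}$ (or vanish, if $s=1$). Here, however, $[g_2,g_1]=-\partial_{x^3}$, $[g_2,f]=\partial_{x^4}$ and
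\begin{align*}
	[f,g_1]\equiv(2x^5-b)\partial_{x^2}\mod\Span{\partial_{x^3},\partial_{x^4}}\,,
\end{align*}
so the rank is five on a dense set. By Theorem \ref{thm:main}, the system has no forward-flat discretization, and no backward-flat one either.

On the other hand, for $a=b=c=0$ and $y=(x^1,x^2)$, the Euler discretization satisfies
\begin{align*}
	x^4_m=\frac{y^2_{m+1}-2y^2_m+y^2_{m-1}}{y^1_{m+1}-2y^1_m+y^1_{m-1}}\,.
\end{align*}
The remaining variables follow from the system equations. So a parameterization exists once shifts in both directions are admitted.

\subsection{Planar VTOL Aircraft}
Consider the model
\begin{align*}
	\ddot x&=-u^1\sin\theta+\epsilon u^2\cos\theta\,,\qquad\ddot\theta=u^2\,,\\
	\ddot z&=u^1\cos\theta+\epsilon u^2\sin\theta-1\,,
\end{align*}
see e.g. \cite{HGS}. With $\xi^1=z+\epsilon\cos\theta$, $\eta^1=x-\epsilon\sin\theta$, $\eta^3=-\tan\theta$ and their derivatives $\xi^2,\eta^2,\eta^4$, it takes the form \eqref{eq:tf}, namely
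\begin{align*}
	\ddot\xi^1=v^1\,,\qquad\ddot\eta^1=\eta^3(v^1+1)\,,\qquad\ddot\eta^3=v^2\,.
\end{align*}
Here $g_1=\partial_{\xi^2}+\eta^3\partial_{\eta^2}$ and $g_2=\partial_{\eta^4}$ commute. The distribution $D_2=D_1+[f,D_1]$ does not contain $\partial_{\eta^2}$, and for $g=\mu^ag_a$ we find, modulo $D_2$,
\begin{align*}
	[g_1,[f,g]]\equiv\mu^2\partial_{\eta^2}\,,\qquad[g_2,[f,g]]\equiv\mu^1\partial_{\eta^2}\,.
\end{align*}
No $g\neq0$ meets the condition of Theorem \ref{thm:barrier}. The best order of a forward-flat discretization is therefore one. After a single prolongation of $v^1$, Theorem \ref{thm:order} gives order two.

\subsection{Induction Motor}
The motor model treated in \cite{GKS} reads, with constants $\mu,\tau,\lambda,M,n_p$,
\begin{align*}
	\dot\theta&=\omega\,,&\dot\psi&=\lambda(MI_d-\psi)\,,&\dot I_d&=v_d\,,\\
	\dot\omega&=\mu\psi I_q-\tau\,,&\dot\rho&=n_p\omega+\lambda MI_q/\psi\,,&\dot I_q&=v_q\,.
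\end{align*}
Where $\psi I_q\neq0$, the coordinates $\xi=(\theta,\omega,\mu\psi I_q-\tau)$ and $\eta=(\rho,\psi,I_d)$ give \eqref{eq:tf} with $b^1=b^2=0$ and
\begin{align*}
	a^1=n_p\xi^2+\frac{\lambda M(\xi^3+\tau)}{\mu(\eta^2)^2}\,,\qquad a^2=\lambda(M\eta^3-\eta^2)\,.
\end{align*}
Theorem \ref{thm:order} applies with $j=1$. By the remark below Definition \ref{def:disc}, the motor has a forward-flat discretization of order two for the zero-order hold of $(v_d,v_q)$, without any additional state.

\section{Proofs}\label{sec:proofs}
\subsection{Two Lemmas on Discretizations}
The first lemma is the argument of \cite{crane}.

\begin{lemma}\label{lem:euler}
Suppose that, after state and input transformations which are analytic in $h$ and invertible at $h=0$, a discretization reads
\begin{align}\label{eq:dtf}
	\begin{aligned}
	\xi^{i,+}&=\xi^i+h\xi^{i+1}\,,&&i\leq k\,,\\
	\eta^{l,+}&=\eta^l+h\psi^l(\xi,v^1,\eta^1,\ldots,\eta^{l+1},h)\,,&&l\leq s\,,
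	\end{aligned}
\end{align}
where $\xi^{k+1}=v^1$, $\eta^{s+1}=v^2$, and $\partial_{\eta^{l+1}}\psi^l\neq0$ at $h=0$. Then, after shrinking, it is forward-flat with flat output $y=(\xi^1,\eta^1)$.
\end{lemma}

\textit{Proof.} The first line expresses $\xi$ and $v^1$ by shifts of $y^1$. On a small box, $\psi^l$ is strictly monotone in $\eta^{l+1}$, so the second line can be solved successively for $\eta^2,\ldots,\eta^{s+1}$. This gives \eqref{eq:dparam} with $q=0$ and $r=n$. The Jacobian of $(y^1_0,y^1_1,\ldots;y^2_0,y^2_1,\ldots)$ with respect to $(\xi_0,v^1_0,v^1_1,\ldots;\eta_0,v^2_0,v^2_1,\ldots)$ is triangular with nonzero diagonal. Finally, for small $h$ every given open set contains segments of the required length.\hfill$\square$

The second lemma provides coordinates which remain regular as $h\to0$. For $C=\TX$, the distributions $\Delta_i$ in its proof are those of \cite{KDS}.

\begin{lemma}\label{lem:flag}
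Let \eqref{eq:disc} be a forward-flat discretization. Either let $C=\TX$, or let $C=\ker\partial_x\tilde\varphi$ for an analytic forward-flat output $\tilde\varphi(x,h)$ with $\rank\partial_x\tilde\varphi(x,0)=2$. After shrinking, there are state coordinates $z(x,h)$, analytic and invertible for all $|h|<h_0$, such that the distributions $E_i=\Span{\partial_{z^{n-i+1}},\ldots,\partial_{z^n}}$ satisfy
\begin{align}\label{eq:flag}
	E_{i+1}(x^+)\subset\partial_x\Psi\,E_i(x)+\im\partial_u\Psi
\end{align}
for $0\leq i<\rank C$, all $(x,u)$ and all $h\neq0$. In the second case one can take $(z^1,z^2)=\tilde\varphi$.
\end{lemma}

\textit{Proof.} We use the following fact. After shrinking, an analytic matrix $A(\zeta,h)$ has constant rank for $h\neq0$, and its image and kernel extend analytically, with the same ranks, to $h=0$. Indeed, after shrinking, each nonzero entry is a power of $h$ times a nonvanishing function. Eliminating with a pivot of lowest power, and repeating this, brings $A$ into the form $\mathrm{diag}(h^{m_1},\ldots,h^{m_\rho},0)$ by invertible analytic row and column operations.

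\textit{Step 1: A sequence of distributions.} Since $\partial_x\Psi=I$ at $h=0$, we can use $(x^+,u,h)$ as coordinates. Starting from $\Delta_0=0$, define for $h\neq0$
\begin{align*}
	S_i(x^+,u,h)&=\partial_x\Psi\,\Delta_i(x,h)+\im\partial_u\Psi\,,\\
	\Delta_{i+1}(x^+,h)&=C(x^+,h)\cap\bigcap\nolimits_uS_i(x^+,u,h)\,.
\end{align*}
Assume that $\Delta_i$ is analytic, has constant rank and extends to $h=0$. After shrinking, the same is true of $S_i$. By analyticity, the intersection does not change if $u$ is restricted to a nonempty open subset of its box.

Choose finitely many values of $u$ for which the annihilators of $C$ and of the spaces $S_i(\cdot,u,\cdot)$ together have the largest possible generic rank. After shrinking, this rank is attained at every point with $h\neq0$, and no further value of $u$ can increase it. So $\Delta_{i+1}$ is the kernel of one analytic matrix, and it has the properties assumed for $\Delta_i$.

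If $\Delta_i$ is involutive, then so is $\Delta_{i+1}$. To see this, fix $h\neq0$. As $S_i$ has constant rank, any two sections of $\Delta_{i+1}$ are locally $\Psi$-related to sections of the involutive distribution $\Delta_i+\Span{\partial_u}$. Their bracket therefore lies in $S_i$ for every $u$, and it lies in $C$.

By induction, $\Delta_i\subset\Delta_{i+1}$. After at most $n$ steps we reach a distribution $\Delta=\Delta_i=\Delta_{i+1}$, and we write $S=S_i$. Involutivity and the inclusions persist at $h=0$ by continuity.

\textit{Step 2: $\Delta=C$.} Fix a small $h>0$ and a segment as in Definition \ref{def:ff} inside the shrunken domain. For $0\leq m\leq r$ and $0\leq i<r$, let $X_{m,i}$ be the $n\times2$ Jacobian of $X(y_m,\ldots,y_{m+r-1})$ with respect to $y_{m+i}$, and let $X_{m,r}=0$. Note that $X_{m,i}$ is a function of $(x_m,u_m,u_{m+1},\ldots)$ only. Since the $y_m$ are independent, we may insert \eqref{eq:dparam} into $x_m=\Psi(x_{m-1},u_{m-1},h)$ and differentiate with respect to $y_{m+i}$. For $m\geq1$ and $i<r$ this gives
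\begin{align}\label{eq:rec}
	X_{m,i}\equiv\partial_x\Psi\,X_{m-1,i+1}\mod\im\partial_u\Psi\,.
\end{align}

Put $i_0=0$ in the first case and $i_0=1$ in the second. The columns of the matrices $X_{m,i}$ with $i\geq i_0$ span $C$. In the first case this holds because $X$ is a submersion. In the second case it follows from this and from $\tilde\varphi(X(y_m,\ldots),h)=y_m$.

We claim that $\im X_{m,i}\subset\Delta(x_m)$ on all nearby segments whenever $m+i\geq r$ and $i\geq i_0$. This is trivial for $i=r$. If it holds for $i+1$, then \eqref{eq:rec} shows that $\im X_{m,i}\subset S(x_m,u_{m-1},h)$. Now vary $u_{m-1}$, keep $x_m$ and all other inputs fixed, and recompute the earlier states backwards. The matrix $X_{m,i}$ does not change. Its columns thus lie in $C\cap S(x_m,u,h)$ for an open set of values $u$, and hence in $\Delta$. This proves the claim. Taking $m=r$ shows that $\Delta$ and $C$ have the same rank.

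\textit{Step 3: Coordinates.} By the Frobenius theorem with the parameter $h$, there are coordinates $z(x,h)$ in which each $\Delta_\nu$ is one of the $E_i$. In the second case $\Delta=C$ allows the choice $(z^1,z^2)=\tilde\varphi$. Given $i<\rank C$, choose $\nu$ with $\Delta_\nu\subset E_i\subsetneq\Delta_{\nu+1}$. Then $E_{i+1}\subset\Delta_{\nu+1}\subset S_\nu$, which implies \eqref{eq:flag}.\hfill$\square$

\subsection{Two Lemmas on Continuous-Time Systems}
In this subsection, systems $\dot z=F(z,u)$ need not be control-affine. We call such a system \emph{parameterizable} if for every nonempty open subset of its domain there is a smooth submersion $(Z,U)$ into that subset, defined on an open set of finite jets $(y,\dot y,\ldots)$, with $\frac{\D}{\D t}Z=F(Z,U)$. Flat systems are parameterizable. The property is invariant under static feedback equivalence. It passes to every subsystem whose states and inputs are among the coordinates $(z,u)$.

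The next lemma is a version of a classical result \cite{CLM}. We prove it by the ruled manifold argument of \cite{Rouchon}.

\begin{lemma}\label{lem:single}
A parameterizable single-input system $\dot z=F(z,w)$ is static feedback equivalent to an integrator chain.
\end{lemma}

\textit{Proof.} Let $(Z,W)$ be a parameterization and let $\zeta$ be a jet coordinate of highest order on which $Z$ depends. Restrict to the set where $\partial_\zeta Z\neq0$. Differentiating $\frac{\D}{\D t}Z=F(Z,W)$ once and twice with respect to $\dot\zeta$ gives
\begin{align*}
	\partial_\zeta Z&=\partial_wF\,\partial_{\dot\zeta}W\,,\\
	0&=\partial_w^2F\,(\partial_{\dot\zeta}W)^2+\partial_wF\,\partial^2_{\dot\zeta}W\,.
\end{align*}
On an open set, $\partial_wF$ is therefore nonzero and its direction is independent of $w$. Choose coordinates in which this direction is that of the last state $z^m$. If $m=1$ we are done. Otherwise, the first $m-1$ equations form a parameterizable system with input $z^m$, which by induction can be transformed into a chain. Take the input of this chain as the last state, and its derivative as the new input.\hfill$\square$

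The induction in the following lemma is a continuous-time counterpart of the construction in \cite{DKS}.

\begin{lemma}\label{lem:tri}
Let $\dot z=F(z,u)$ be a parameterizable two-input system with $\rank\partial_uF=2$ which satisfies \eqref{eq:rank}. Then it is static feedback equivalent to a system
\begin{align}\label{eq:ntf}
	\begin{aligned}
	\dot\xi^i&=\xi^{i+1}\,,&\dot\xi^k&=v^1\,,\\
	\dot\eta^l&=\phi^l(\xi,v^1,\eta^1,\ldots,\eta^{l+1})\,,&\dot\eta^s&=v^2\,,
	\end{aligned}
\end{align}
where $i<k$, $l<s$ and $\partial_{\eta^{l+1}}\phi^l\neq0$. If $z^1,z^2$ and all their time derivatives are functionally independent, one can take $(\xi^1,\eta^1)=(z^1,z^2)$.
\end{lemma}

\textit{Proof.} We use induction on $n$. For $n=2$, put $v=F(z,u)$. Let $n\geq3$. By \eqref{eq:rank} with $l=n-1$, the matrix $\partial_u(F^1,\ldots,F^{n-1})$ has rank one. Choose $i<n$ with $\partial_uF^i\neq0$ and introduce $F^i$ and $F^n$ as new inputs, again denoted by $u^1$ and $u^2$. Then $F^1,\ldots,F^{n-1}$ do not depend on $u^2$. The feedback preserves \eqref{eq:rank}, since this condition bounds the rank of $(F^1,\ldots,F^l)$ on the level sets of $(z^1,\ldots,z^{l+1})$.

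The first $n-1$ equations thus form a parameterizable system $\Sigma'$ with inputs $(z^n,u^1)$, which again satisfies \eqref{eq:rank}. After shrinking, its Jacobian with respect to these inputs has constant rank one or two.

\textit{Rank one.} Since $F^i=u^1$, the column belonging to $z^n$ vanishes. So $\Sigma'$ is a single-input system, and by Lemma \ref{lem:single} it is equivalent to a chain. Together with $\dot z^n=u^2$ this is of the form \eqref{eq:ntf}. Under the additional hypothesis this case cannot occur. The $2N+2$ derivatives of $z^1,z^2$ up to order $N$ would be functions of only $n-1+N$ variables, which contradicts their independence for large $N$.

\textit{Rank two.} By induction, $\Sigma'$ can be brought into the form \eqref{eq:ntf}. Its new inputs $w^1,w^2$ are functions of $(z,u^1)$ with $\partial(w^1,w^2)/\partial(z^n,u^1)$ invertible. After shrinking, there are two possibilities.
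\begin{itemize}
	\item If $\partial_{u^1}w^1\neq0$, put $\eta^{s+1}=z^n$, $v^1=w^1$ and $v^2=u^2$. Then $\dot\eta^s=w^2$ becomes a function $\phi^s$ of the state and $v^1$, with $\partial_{\eta^{s+1}}\phi^s\neq0$.
	\item If $\partial_{u^1}w^1\equiv0$, then $\partial_{z^n}w^1\neq0$ and $\partial_{u^1}w^2\neq0$. Replace the state $z^n$ by $\xi^{k+1}=w^1$, and put $v^1=\dot w^1$ and $v^2=w^2$. This feedback is invertible, because $v^1$ depends on $u^2$ and $v^2$ does not.
\end{itemize}
In both cases we obtain \eqref{eq:ntf}, with $\xi^1$ and $\eta^1$ unchanged.\hfill$\square$

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:output}}
\textit{Sufficiency.} The Euler discretization of \eqref{eq:tf} is of the form \eqref{eq:dtf}. By Lemma \ref{lem:euler}, this proves (iii)$\Rightarrow$(i) in Theorem \ref{thm:main}. Together with \cite[Theorem 2]{GKS} it proves (i)$\Rightarrow$(ii) in Theorem \ref{thm:output}, where (ii)$\Rightarrow$(iii) is trivial.

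\textit{Necessity.} Given a forward-flat discretization, apply Lemma \ref{lem:flag} with $C=\TX$. In the coordinates $z(x,h)$ the discretization reads
\begin{align*}
	z^+=z+h\tilde F(z,u,h)\,,
\end{align*}
where $\tilde F$ is analytic and $\tilde F(z,u,0)$ is the right-hand side of \eqref{eq:sys} in the coordinates $z(x,0)$.

Let $2\leq l<n$, $i=n-l-1$ and $h\neq0$. The Jacobian of $z^+$ with respect to $(z^{l+2},\ldots,z^n,u)$ has $i+2$ columns, and by \eqref{eq:flag} its image contains the $(i+1)$-dimensional space $E_{i+1}$. Modulo $E_{i+1}$ its rank is therefore at most one. In other words, its first $l$ rows have rank at most one. These rows are
\begin{align*}
	h\,\frac{\partial(\tilde F^1,\ldots,\tilde F^l)}{\partial(z^{l+2},\ldots,z^n,u)}\,.
\end{align*}
Dividing by $h$ and letting $h\to0$ gives \eqref{eq:rank}. This proves (i)$\Rightarrow$(ii) in Theorem \ref{thm:main}.

If \eqref{eq:rank} holds, Lemma \ref{lem:tri} brings the flat system \eqref{eq:sys} into the form \eqref{eq:ntf}. The inputs $v^1=\dot\xi^k$ and $v^2=\dot\eta^s$ are derivatives of functions of the state, so they are affine in $u$. Hence each $\phi^l$ is affine in $v^1$, and \eqref{eq:ntf} is of the form \eqref{eq:tf}. This proves (ii)$\Rightarrow$(iii).

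For (iii)$\Rightarrow$(i) in Theorem \ref{thm:output}, use Lemma \ref{lem:flag} with $C=\ker\partial_x\tilde\varphi$. The argument above needs \eqref{eq:flag} only for $i\leq n-3$, so it yields \eqref{eq:rank} with $(z^1,z^2)=\varphi$. The derivatives of $\varphi$ are independent, and Lemma \ref{lem:tri} gives \eqref{eq:tf} with $(\xi^1,\eta^1)=\varphi$. By \cite[Theorem 2]{GKS}, all $Q_i$ are integrable.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:order}}
\textit{Step 1: Linearization for constant $v^1$.} Let $L$ be the system vector field, with $\xi^{k+1}=v^1$ and $v^2$ treated as parameters. Put $Z^l=L^{l-1}\eta^1$ for $l\leq s$, and $w=L^s\eta^1$. Then $Z^l$ is a function of $(\xi,v^1,\eta^1,\ldots,\eta^l)$ with $\partial_{\eta^l}Z^l=\prod_{i<l}\partial_{\eta^{i+1}}a^i\neq0$, and $(v^1,w)$ is a new input.

For $0\leq m\leq j$, let $\partial_m$ be the derivative with respect to $\xi^{k+1-j+m}$. By hypothesis, $[\partial_m,L]=\partial_{m-1}$ for $m\geq1$, so that
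\begin{align*}
	\partial_mZ^{l+1}=L\,\partial_mZ^l+\partial_{m-1}Z^l\,.
\end{align*}
Induction on $l$ shows that $\partial_mZ^l$ does not depend on $\eta^i$ for $i>l-m$. We use $Y=Z|_{v^1=0}$ as coordinates in place of $\eta$. Since $\partial_j=\partial_{v^1}$, we obtain
\begin{align}\label{eq:chi}
	Z^l=Y^l+\chi^l(\xi,v^1,Y^1,\ldots,Y^{l-j})\,.
\end{align}
As the hold, we keep $v^1$ and $w$ constant during each step. Both $\xi$ and $Z$ then evolve as integrator chains with constant inputs.

\textit{Step 2: Exact sampling.} Write the second chain as $\dot Z=NZ+ew$, with the upper shift matrix $N$ and the last unit vector $e$. With $\sigma(\lambda)=(\exp\lambda-1)/\lambda$, its exact discretization is
\begin{align*}
	Z^+=Z+h(AZ+Bw)\,,
\end{align*}
where $A=N\sigma(hN)$ and $B=\sigma(hN)e$. The matrix $T=(A^{s-1}B,\ldots,AB,B)$ satisfies $AT=TN$ and $Te=B$. Both $T$ and $T^{-1}$ are upper triangular with unit diagonal, and their $(l,i)$ entries are constant multiples of $h^{i-l}$. Thus $T^{-1}Z$ obeys the Euler recursion exactly. The same construction for the first chain gives coordinates $\tilde\xi$ which obey the first line of \eqref{eq:dtf}.

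Put $\tilde Y=T^{-1}Y$ and write $T^{-1}Z=J(\tilde\xi,\tilde Y)$, suppressing the arguments $v^1$ and $h$. The exactly sampled system is determined by
\begin{align}\label{eq:J}
	J(\tilde\xi^+,\tilde Y^+)=(I+hN)J(\tilde\xi,\tilde Y)+hew\,.
\end{align}
By \eqref{eq:chi}, we have $\partial_{\tilde Y}J=I+T^{-1}(\partial_Y\chi)T$, and the $(i,i')$ entry of $\partial_Y\chi$ vanishes unless $i-i'\geq j$. The $(l,m)$ entry of $T^{-1}(\partial_Y\chi)T$ is a sum of terms containing the factor $h^{i-l}h^{m-i'}$. For $m>l$ it is therefore $O(h^{j+1})$.

\textit{Step 3: Truncation.} Write $J=\hat J+h^{j+1}R$, where $\hat J$ is the Taylor polynomial of degree $j$ in $h$. By Step 2, $\hat J^l$ does not depend on $\tilde Y^m$ for $m>l$, and $\partial_{\tilde Y}\hat J$ is invertible for small $h$. Define the discretization by the exact recursion for $\tilde\xi$ and by \eqref{eq:J} with $\hat J$ in place of $J$. The exact solution satisfies this modified equation up to the defect
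\begin{align*}
	h^{j+1}\big((I+hN)R(\tilde\xi,\tilde Y)-R(\tilde\xi^+,\tilde Y^+)\big)=O(h^{j+2})\,.
\end{align*}
Hence the discretization has order $j+1$.

Since $\hat J$ is triangular, solving for $\tilde Y^+$ gives a system of the form \eqref{eq:dtf} in the variables $(\tilde\xi,\tilde Y,v^1,w)$. At $h=0$, its functions $\psi^l$ are the right-hand sides of \eqref{eq:tf} after the triangular change from $(\eta,v^2)$ to $(Y,w)$. They therefore satisfy the nonvanishing condition of Lemma \ref{lem:euler}, and the discretization is forward-flat.

Finally, a $j$-fold prolongation of $v^1$ in an arbitrary system \eqref{eq:tf} produces a chain of length $k'=k+j$, in which the former input is the state $\xi^{k'+1-j}$. Prolonging $v^2$ only appends integrators to the $\eta$-equations. In both cases of the last assertion the hypothesis is thus met.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:barrier}}
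We may assume the zero-order hold. Apply Lemma \ref{lem:flag} with $C=\TX$, and write $E_i=\Span{e_1,\ldots,e_i}$ with vector fields $e_i=e_i^0+he_i^1+O(h^2)$ which do not depend on $u$. Denote by $E_i^0$ the value of $E_i$ at $h=0$.

We regard all vectors as functions of $(x^+,u,h)$. Let $\Psi_*$ be the pushforward by $\Psi(\cdot,u,h)$, and put $\Gamma_a=\partial_{u^a}\Psi/h$ and $\nabla e=(e-\Psi_*e)/h$. Since $\Psi$ agrees with the flow of $F=f+u^ag_a$ up to $O(h^3)$,
\begin{align*}
	\Gamma_a&=g_a-\tfrac h2[F,g_a]+O(h^2)\,,\\
	\nabla e&=[F,e]-\tfrac h2[F,[F,e]]+O(h^2)\,.
\end{align*}
The right-hand side of \eqref{eq:flag} has dimension at most $i+2$. It contains $E_i$, and thus also $\Gamma_1,\Gamma_2,\nabla e_1,\ldots,\nabla e_i$. If these vectors are independent at $h=0$, then $e_{i+1}$ is a linear combination of them with coefficients that are analytic at $h=0$.

For $i=0$ this gives
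\begin{align}\label{eq:e1}
	e_1=\mu^a\Gamma_a\,,\qquad\mu|_{h=0}\neq0\,.
\end{align}
Hence $g=e_1^0$ lies in $D_1$, and $e_1^1\equiv-\frac12[F,g]$ modulo $D_1$. Since $e_1^1$ does not depend on $u$, we get $[g_a,g]\in D_1$ for $a=1,2$. So $D_1$ is involutive, and
\begin{align}\label{eq:e11}
	e_1^1\equiv-\tfrac12[f,g]\mod D_1\,.
\end{align}

If $D_2=D_1+[f,D_1]$ has rank less than four, some nonzero $g'\in D_1$ satisfies $[f,g']\in D_1$, and we are done. Assume that the rank is four. After shrinking, there are two cases.

If $E_2^0=D_1$, then $\Gamma_1,\Gamma_2,\nabla e_1,\nabla e_2$ span $D_2$ at $h=0$. Thus $D_1\subset E_3^0\subset D_2$, and the involutive distribution $E_3^0$ has the required form $D_1+\Span{[f,g']}$.

Otherwise, let $H=D_1+\Span{[f,g]}$. It has rank three and is spanned by $\Gamma_1,\Gamma_2,\nabla e_1$ at $h=0$, so $e_2=\nu^a\Gamma_a+\lambda\nabla e_1$. At $h=0$ we obtain $e_2^0\equiv\lambda_0[f,g]$ modulo $D_1$. Here $\lambda_0=\lambda|_{h=0}$ is nonzero and independent of $u$. Comparing the terms of order $h$ gives
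\begin{align*}
	e_2^1\equiv-\tfrac12[F,e_2^0]+\lambda_0[F,e_1^1]\mod H\,.
\end{align*}
Differentiating with respect to $u^a$ and using \eqref{eq:e11} yields $\lambda_0[g_a,[f,g]]\in H$ for $a=1,2$. Therefore $H$ is involutive.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:unicycle}}
Existence follows from Theorem \ref{thm:main} for $j=0$ and from Theorem \ref{thm:order} for $j\geq1$. Put $k=j+1$, and suppose that there is a forward-flat discretization of order $2k$.

\textit{Step 1: A relation which is independent of the hold.} Along the exact solution, let $\bar\alpha$ and $\bar\beta$ be the polynomials of degree at most $2k-1$ which match the derivatives of orders $0,\ldots,k-1$ of $\alpha$ and $\beta$ at $t=0$ and $t=h$. By the Weierstrass division theorem, $\alpha-\bar\alpha$ and $\beta-\bar\beta$ are analytic multiples of $t^k(t-h)^k$. Integration by parts gives
\begin{align*}
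	\int_0^h(\beta\dot\alpha-\bar\beta\dot{\bar\alpha})\,\D t
	&=\int_0^h\big((\beta-\bar\beta)\dot\alpha-\dot{\bar\beta}(\alpha-\bar\alpha)\big)\D t\\
	&=O(h^{2k+1})\,.
\end{align*}
Introduce the scaled states $A=(h^i\alpha^{(i)})_{i<k}$ and $B=(h^i\beta^{(i)})_{i<k}$. After the substitution $t=h\tau$, the integral of $\bar\beta\dot{\bar\alpha}$ becomes a bilinear form $\mathcal I$ in the boundary data $(A,A^+)$ and $(B,B^+)$, whose coefficients do not depend on $h$. As the discretization has order $2k$, it satisfies
\begin{align}\label{eq:area}
	\gamma^+-\gamma=\mathcal I(A,A^+;B,B^+)+O(h^{2k+1})\,.
\end{align}

\textit{Step 2: Two variations.} The relation \eqref{eq:e1} relies only on Lemma \ref{lem:flag}, so it holds for every hold. Let $\delta=\mu^a\partial_{u^a}$, taken at fixed $x$. Then $\delta x^+=he_1(x^+,h)$ is a function of $(x^+,h)$ alone. For a constant vector $\nu$, let $\delta'=\nu^a\partial_{u^a}$, taken at fixed $x^+$. Applying first $\delta$ and then $\delta'$ to \eqref{eq:area} leaves
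\begin{align}\label{eq:mixed}
	\mathcal I(0,\delta A^+;\delta'B,0)+\mathcal I(\delta'A,0;0,\delta B^+)=O(h^{2k+1})\,.
\end{align}

Let $\mu_0=\mu|_{h=0}$, $p_+(\tau)=\tau^k/k!$ and $p_-(\tau)=(\tau-1)^k/k!$. During the step the input is $u+O(h)$. Integrating its variation $k$ times from $t=0$ shows that, up to $O(h^{k+1})$, the pairs $(0,\delta A^+)$ and $(0,\delta B^+)$ are the boundary data of $h^k\mu_0^1p_+$ and $h^k\mu_0^2p_+$. Integrating backwards from $t=h$ shows in the same way that $(\delta'A,0)$ and $(\delta'B,0)$ are the boundary data of $h^k\nu^1p_-$ and $h^k\nu^2p_-$.

The polynomials $p_\pm$ have degree $k\leq2k-1$, so they are their own interpolants. Moreover, $p_+p_-$ vanishes at $\tau=0$ and $\tau=1$. The coefficient of $h^{2k}$ in \eqref{eq:mixed} therefore gives
\begin{align*}
	(\mu_0^1\nu^2-\mu_0^2\nu^1)\int_0^1p_-(\tau)\,p_+'(\tau)\,\D\tau=0\,.
\end{align*}
The integrand has no zero in $(0,1)$, and $\nu$ is arbitrary. Hence $\mu_0=0$, which contradicts \eqref{eq:e1}.\hfill$\square$

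\end{document}
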